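\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\longthmtitle}[1]{\mbox{}{\textit{(#1):}}}
\newcommand{\ones}{\mathbf{1}}

\begin{document}

\title{Optimal Max-Min Learning and Exact Limits of Equitable Local DER Curtailment on Linearized Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Volt/Watt curves prevent overvoltage without communication, but they place most of the curtailment on remote customers. This paper determines how equitable such curves can be in the linearized grid model with prescribed reactive power.

We first consider all monotone Lipschitz functions of local voltage and local data that grant prescribed minimum shares in given scenarios. One of these controllers is pointwise least, and it produces the lowest voltages in every scenario. When all distributed energy resources (DERs) are promised the same share within a scenario, it is computed in one pass over the data, without labels or gradients. Bisection then solves the max-min training problem to global optimality.

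We next characterize what can be guaranteed on all networks when the remaining injections act as loads. Let $h\le\Gamma$ be the voltage rise due to uncurtailed exports, in units of the allowed rise. A positive, non-increasing, Lipschitz share $f(h)$ can be guaranteed to every DER if and only if $\int_0^\Gamma f\le1$. Compared with dispatches that do not rely on loads for voltage headroom, one exponential curve is within a factor $1+\ln\Gamma$ for all Lorenz fairness criteria at once. No central dispatcher has a better simultaneous worst-case factor. For separable, strongly concave optimal power flow objectives with marginal values in $[1,\Theta]$, the best worst-case factor of monotone local control against the same dispatches is exactly $1+\frac14\ln\Theta$.
\end{abstract}

\begin{IEEEkeywords}
DER Control; Equitable Curtailment; Unsupervised Learning; Fundamental Limits.
\end{IEEEkeywords}

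\section{Introduction}

Distributed energy resources (DERs) raise the voltage of the distribution networks (DNs) that host them. When reactive power does not suffice, inverters curtail their exports along Volt/Watt curves, which need only a local measurement. Because voltage rises along a feeder, remote customers are curtailed first. How can one find the most equitable local curves for a given network? And how much equity is lost because the DERs do not communicate? This paper answers both questions for a worst-case measure of equity in the linearized grid model.

\subsubsection*{Literature Review}
Our starting point is the work of Yuan, Cavraro, Zamzam, and Cort\'es \cite{source}. They train monotone local \emph{equilibrium functions} without optimal power flow (OPF) labels, add a penalty that promotes equity, and prove stability of an incremental update. Their training applies projected gradient steps to a loss evaluated at sampled voltages. It does not certify the equity of the closed loop, nor the distance to the best local controller. Other data-driven designs fit curves to OPF solutions \cite{karag,yuan} or differentiate through the equilibrium \cite{gupta}. The recent synthesis in \cite{pantazis} optimizes a voltage certificate by linear programming and does not address equity.

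Location-dependent droop settings for equal curtailment appear in \cite{tonkoski,gerd}, and fair dispatch with communication in \cite{gebbran,poudel}. The axiomatic study \cite{shilov} supports giving every customer the same fraction of a reference claim, which is our benchmark. Local control can maximize total export, at the expense of fairness \cite{nahata}, and it can fail where communication succeeds \cite{need}. We know of no earlier result that finds the most equitable monotone curves, or that quantifies exactly the equity lost to locality.

Several of our tools are borrowed. Least solutions of monotone inequalities are classical \cite{cottle}, as are the Lipschitz extension \cite{mcshane}, the contraction test \cite{blackwell}, and sample compression \cite{floyd}. The pointwise bound in Theorem~\ref{thm:area}(i) is a discrete form of an estimate for semilinear elliptic equations \cite{gv}. Flat-then-exponential thresholds, and ratios of the form $1+\ln\Gamma$, occur in online allocation \cite{zhou}. Logarithmic approximation of many fairness criteria at once is due to \cite{goel}, and \cite{cho} obtains it from prices communicated along routes. A DER, by contrast, observes none of the remote constraints that it affects.

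\subsubsection*{Statement of Contributions}
All results concern active power curtailment in the linearized model, unless stated otherwise.

First, we solve the max-min training problem globally over \emph{all} monotone Lipschitz equilibrium functions, for arbitrary loads and with the closed loop evaluated exactly (Theorem~\ref{thm:least}). With equal shares, each bisection step takes one equilibrium computation per scenario. With DER-specific shares, it is a contraction whose rate depends only on the loop gain.

Second, assuming nonnegative equivalent loads, we characterize the share guarantees that monotone local control can give on all networks (Theorem~\ref{thm:area}). The impossibility part also covers controllers with memory under arbitrarily small measurement errors.

Third, under the same assumption and against dispatches that take no credit for loads, we find three exact worst-case factors. They are $1+(\ln\Gamma)/B$ for equal shares with $B$ broadcast messages, $1+\ln\Gamma$ for all Lorenz criteria at once, and $1+\frac14\ln\Theta$ for separable, strongly concave OPF objectives.

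\subsubsection*{Notation}
Inequalities, products, and scalar functions of vectors act entrywise. We write $s^+=\max\{s,0\}$ and use $\ones$ for the vector of ones. Superscripts $m$ and $j$ on data, voltages, and powers index scenarios.

\section{Distribution Grid Modeling}

Consider a connected single-phase DN that is either radial, or meshed with a common $X/R$ ratio. Bus $0$ is the substation, held at $1$ p.u., and $C$ of the other $N$ buses host DERs. Given the voltage limit $\bar v>1$, normalize the voltage magnitudes as $u_n=(v_n-1)/(\bar v-1)$. An operating point is \emph{safe} if $u\le\ones$.

Give a line of resistance $r_{ln}>0$ the weight $c_{ln}=(\bar v-1)/r_{ln}$, and define
\[
(Lw)_n=\sum_{l\sim n}c_{ln}(w_n-w_l),\qquad w_0:=0 .
\]
The matrix $L$ is positive definite and $R=L^{-1}$ has nonnegative entries. The linearization used in \cite{source} takes the form
\begin{equation}\label{eq:model}
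u=R(p-\ell).
\end{equation}
Here $p$ collects the DER exports. The \emph{equivalent load} $\ell\in\mathbb R^N$ is chosen so that $-R\ell$ is the voltage at zero export, and it includes the effect of all reactive power. If $X/R=\alpha$ on every line, then $\ell_n$ is the net active demand plus $\alpha$ times the net reactive demand. On a line feeder whose bus $j$ lies at normalized resistance $x_j$ from the substation, $R_{ij}=\min\{x_i,x_j\}$.

A \emph{scenario} consists of $\ell$, the available exports $a\ge0$, and the local data $z_n$ of each DER, such as its own demand. Exports satisfy $0\le p\le a$, and $a_n=0$ at buses without a DER. The \emph{congestion} of a scenario is
\[
h=\|Ra\|_\infty .
\]
Throughout, $\Gamma>1$ bounds $h$, and zero export is assumed safe.

\begin{lemma}\longthmtitle{Comparison and chain rules}\label{lem:basic}
\begin{enumerate}
\item[(i)] If $(Lw)_n\ge0$ wherever $w_n<0$, then $w\ge0$. In particular, if each $\gamma_n:\mathbb R\to\mathbb R$ is non-increasing, $Lu\le\gamma(u)$, and $Lu'\ge\gamma(u')$, then $u\le u'$.
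\item[(ii)] If $\Phi$ is convex and differentiable with $\Phi(0)=0$, then $L\Phi(w)\le\Phi'(w)\,Lw$. The inequality is reversed for concave $\Phi$.
\item[(iii)] $(L\max\{w,w'\})_n\le(Lw)_n$ wherever $w_n\ge w_n'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w^-=(-w)^+$. The off-diagonal entries of $L$ are nonpositive, so $0\le(w^-)^\top Lw\le-(w^-)^\top Lw^-$, and hence $w^-=0$. Taking $w=u'-u$ completes (i). For (ii), sum $\Phi(w_n)-\Phi(w_l)\le\Phi'(w_n)(w_n-w_l)$ over the neighbors $l$ with weights $c_{ln}$. Part (iii) follows from the definition of $L$.
\end{proof}

\section{Problem Formulation and Proposed Approach}

Each DER exports a share of its available power,
\begin{equation}\label{eq:rule}
p_n=a_n\,g_n(u_n,z_n).
\end{equation}
Fix a slope bound $\Lambda>0$ and a pseudometric $\rho$ on the local data. A controller $g=(g_n)$ with values in $[0,1]$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
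g_n(s',z')\ge g_n(s,z)-\Lambda(s'-s)^+-\rho(z,z')
\end{equation}
for all arguments. Equivalently, $g_n$ is non-increasing and $\Lambda$-Lipschitz in the voltage, and $1$-Lipschitz in the data. The active power networks of \cite{source}, divided by the rating and clipped, are admissible for suitable $\Lambda$ and $\rho$. The choice $\rho=0$ gives ordinary Volt/Watt curves.

We are given $M$ scenarios and target shares $t_n^m\in[0,1]$. Let $u^m(g)$ solve \eqref{eq:model} and \eqref{eq:rule} in scenario $m$, and let $\mathcal I=\{(n,m):a_n^m>0\}$. The training problem is
\begin{equation}\label{eq:design}
\begin{aligned}
\kappa^\star=\sup\ &\kappa\qquad\text{over }\kappa\in[0,1],\ g\text{ admissible},\\
\text{s.t. }&g_n\big(u_n^m(g),z_n^m\big)\ge\kappa\,t_n^m,\quad(n,m)\in\mathcal I,\\
&u^m(g)\le\ones,\quad m=1,\dots,M .
\end{aligned}
\end{equation}
It is infinite-dimensional, and the unknown curves act through a closed-loop equilibrium.

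\subsubsection*{Equitable Targets}
The targets may come from any OPF. Our main choice is the largest share that a central operator can safely give to all DERs,
\begin{equation}\label{eq:target}
t_n^m=t^m=\min\Big\{1,\min_{l:(Ra^m)_l>0}\frac{1+(R\ell^m)_l}{(Ra^m)_l}\Big\}.
\end{equation}
This is the proportional export scheme of \cite{shilov}. It is explicit, so no labels are needed. The resulting floor is the same for every DER, whatever its electrical distance or other protected features.

\section{Stable Incremental Control Strategy}

The rule \eqref{eq:rule} is implemented as in \cite{source}, through
\begin{equation}\label{eq:update}
p_n(k+1)=(1-\epsilon)p_n(k)+\epsilon\,a_ng_n(u_n(k),z_n).
\end{equation}
The following statement is standard \cite{source,farivar}.

\begin{proposition}\longthmtitle{Global stability}\label{prop:stab}
If $g$ is admissible and $0<\epsilon<\min\{1,2/(1+\Lambda\Gamma)\}$, then in each scenario \eqref{eq:model} and \eqref{eq:update} have a unique equilibrium, which is globally exponentially stable.
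\end{proposition}
\begin{proof}
The difference of two trajectories is multiplied at each step by $(1-\epsilon)I-\epsilon DR$, where $D$ is diagonal and $0\le D_{nn}\le\Lambda a_n$. Conjugation by $R^{1/2}$ gives a symmetric matrix. Since $\|RD\|_\infty\le\Lambda\Gamma$, its spectrum lies in $[1-\epsilon(1+\Lambda\Gamma),1-\epsilon]$. The update is therefore a contraction in the norm $\|R^{1/2}\cdot\|_2$.
\end{proof}

Thus $u^m(g)$ is well defined and can be computed by running \eqref{eq:update}. Lemma~\ref{lem:basic}(i) shows that lower curves give lower voltages at every bus:
\begin{equation}\label{eq:order}
g\le g'\quad\Longrightarrow\quad u^m(g)\le u^m(g').
\end{equation}

\section{Unsupervised Learning of Optimal Equilibrium Functions}

Fix floors $\sigma_n^m\in[0,1]$. We say that $g$ \emph{meets the floors} if $g_n(u_n^m(g),z_n^m)\ge\sigma_n^m$ on $\mathcal I$. For a guess $y\in\mathbb R^{\mathcal I}$ of the closed-loop voltages, define
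\begin{equation}\label{eq:cones}
g_n^y(s,z)=\max_{m:(n,m)\in\mathcal I}\big[\sigma_n^m-\Lambda(s-y_n^m)^+-\rho(z,z_n^m)\big]^+ ,
\end{equation}
where an empty maximum is zero. We call the $m$-th term the $m$-th \emph{ramp}. The controller $g^y$ is admissible by the triangle inequality. Define the map $T$ by $T(y)_n^m=u_n^m(g^y)$. Our first main result is proved in Appendix~\ref{app:least}.

\begin{theorem}\longthmtitle{The least controller}\label{thm:least}
Consider the model \eqref{eq:model}, with arbitrary loads and floors.
\begin{enumerate}
\item[(i)] $T$ is a contraction in the maximum norm, with modulus at most $1-e^{-\Lambda\Gamma}$. If $y^\star$ is its fixed point, then $g^\star=g^{y^\star}$ meets the floors.
\item[(ii)] Every admissible $g$ that meets the floors satisfies $g\ge g^\star$. Hence some admissible controller meets the floors and is safe in all $M$ scenarios if and only if $g^\star$ is safe in all of them.
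\item[(iii)] Suppose that $\sigma_n^m=\sigma^m$ for all $n$, and order the scenarios so that $\sigma^1\ge\dots\ge\sigma^M$. Then the following single pass returns $g^\star$ exactly. Start from $g=0$. For $m=1,\dots,M$, set
\[
y^m=u^m(\max\{g,\sigma^m\}),
\]
and replace $g_n$ by its maximum with the $m$-th ramp, for each $n$ with $a_n^m>0$.
\end{enumerate}
\end{theorem}

Part (iii) says that equity makes training easy. With a common floor, a scenario is affected only by scenarios that promise more, so they can be handled in order. The cost of that pass, counted in equilibria, does not involve the exponential factor in (i).

\begin{corollary}\longthmtitle{Globally optimal training}\label{cor:train}
For the targets \eqref{eq:target} and any integer $b\ge1$, at most $(b+1)M$ equilibrium computations produce a feasible point of \eqref{eq:design} with $\kappa\ge\kappa^\star-2^{-b}$.
\end{corollary}
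\begin{proof}
The value $\kappa=0$ is feasible with $g=0$, and feasibility is preserved when $\kappa$ decreases. By Theorem~\ref{thm:least}, one pass with $\sigma^m=\kappa t^m$ decides feasibility, since it also returns the voltages $u^m(g^\star)=y^m$. Bisect on the grid $\{0,2^{-b},\dots,1\}$.
\end{proof}

The learned guarantee extends to unseen scenarios.

\begin{proposition}\longthmtitle{Generalization}\label{prop:gen}
Let the scenarios be independent and identically distributed, with targets given by a fixed function of the scenario. Suppose that, for each DER, the pair $(t_n,z_n)$ takes at most $P$ values, for instance after rounding. Select the largest feasible $\kappa$ in a fixed finite grid containing $0$, together with its least controller. Then a new scenario is unsafe or misses a floor with probability at most $(2CP+1)/(M+1)$. The probability is over both the training data and the new scenario.
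\end{proposition}
\begin{proof}
Train on all $M+1$ scenarios. At a fixed grid value, keep one scenario with the largest $y_n^{\star m}$ for each DER and each value of $(t_n,z_n)$. These at most $CP$ scenarios supply ramps that dominate all the others. On any subset of the data that contains them, the restriction of $y^\star$ is still a fixed point, so the least controller is unchanged.

Form this set for the selected $\kappa$. If the grid has a next value, form the set for that value too, and add one scenario that is unsafe there. Deleting any scenario outside these at most $2CP+1$ changes neither $\kappa$ nor the controller, and that controller serves the deleted scenario. By symmetry, each of the $M+1$ scenarios is equally likely to be the new one.
\end{proof}

\section{Exact Limits of Equitable Local Control}

We now ask how large a share can be guaranteed without knowing the network. In this section $\ell\ge0$. With a common $X/R$ ratio, this holds when all generation is curtailable and no bus injects reactive power. The benchmark dispatches are
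\[
\mathcal F=\{p':0\le p'\le a,\ Rp'\le\ones\}.
\]
They take no credit for loads, and $\mathcal F$ is the full safe set when $\ell=0$. The best common share in $\mathcal F$ is $\min\{1,1/h\}$.

The impossibility results use $\ell=0$ and hold for every \emph{monotone local rule}. By this we mean any map $p_n=\gamma_n(u_n,a_n,z_n)\in[0,a_n]$ that is non-increasing in $u_n$. It need not be continuous, and it may be designed with full knowledge of the feeder and of the list of scenarios.

\subsubsection*{Which Shares Can Be Guaranteed}
A controller \emph{delivers} $f$ if, in every scenario, it has a safe equilibrium with $p\ge f(h)a$. The next two results are proved in Appendix~\ref{app:area}.

\begin{theorem}\longthmtitle{Area condition}\label{thm:area}
Let $f:[0,\Gamma]\to(0,1]$ be Lipschitz and non-increasing, and let $F(s)=\int_0^sf$.
\begin{enumerate}
\item[(i)] Suppose $F(\Gamma)\le1$. Let all DERs use the curve $g=f\circ F^{-1}$, extended by $f(0)$ to the left and as any nonnegative, non-increasing Lipschitz function to the right. On every network, if $\ell\ge0$, then
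\[
u\le F(Ra),\qquad p\ge f(Ra)\,a .
\]
In particular, this curve delivers $f$.
\item[(ii)] Suppose $F(\Gamma)>1$. There are a line feeder and finitely many scenarios on which no monotone local rule delivers $f$. For a suitable distribution on these scenarios, this remains true if safety is kept but the floors are weakened to $\mathbb E\,p\ge\mathbb E[f(h)a]$.
\item[(iii)] Suppose $F(\Gamma)>1$, and let $\eta>0$. Allow each DER to use any deterministic function of its local data and its past voltage readings, with adversarial reading errors of size at most $\eta$. There is a line feeder on which no such controller delivers $f$, even if safety and the floors are required only of long-run time averages.
\end{enumerate}
\end{theorem}

The area under $f$ is a budget. A design that never curtails when $h\le1$ spends all of it, and cannot guarantee any positive share when $h>1$. Spending it in proportion to the central share gives
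\begin{equation}\label{eq:exp}
K=1+\ln\Gamma,\qquad g^\circ(s)=\tfrac1K\min\{1,e^{1-Ks}\}.
\end{equation}
This curve is $1$-Lipschitz and depends on the network only through $\Gamma$.

\begin{corollary}\longthmtitle{Price of locality and value of a broadcast}\label{cor:price}
Let the operator observe the scenario and broadcast one of $B$ messages, and let the DERs apply monotone local rules that depend on the message. The least $K'$ for which $\min\{1,1/h\}/K'$ can be delivered on every network is
\[
K'=1+\frac{\ln\Gamma}{B}.
\]
Without communication, that is, for $B=1$, it is attained by $g^\circ$.
\end{corollary}

\subsubsection*{All Fairness Criteria at Once}
The curve $g^\circ$ protects more than the worst-off DER. The next result is proved in Appendix~\ref{app:lorenz}.

\begin{theorem}\longthmtitle{Simultaneous fairness}\label{thm:lorenz}
Let all DERs use $g^\circ$, and let $\ell\ge0$. On every network, the equilibrium satisfies
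\begin{equation}\label{eq:lorenz}
\sum_n\min\{p_n',\tau a_n\}\le\sum_n\min\{Kp_n,\tau a_n\}
\end{equation}
for all $p'\in\mathcal F$ and $\tau\in(0,1]$. Conversely, for each $K'<K$ there are a line feeder and a single scenario in which no safe dispatch $p$ satisfies all of these inequalities with $K'$ in place of $K$.
\end{theorem}

Condition \eqref{eq:lorenz} is generalized Lorenz dominance of the shares. On a finite set of points, a concave non-decreasing $U$ agrees with a constant plus a nonnegative combination of the functions $\min\{\cdot,\tau\}$. Hence
\[
\sum_{n:a_n>0} a_nU(p_n'/a_n)\le\sum_{n:a_n>0} a_nU(Kp_n/a_n)
\]
for every such $U$ on $[0,1]$. In particular, total export, the weighted geometric mean of the shares, and the smallest share are all within a factor $K$ of their separate optima. If all of these criteria must be respected together, communication cannot improve the worst case.

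\subsubsection*{General OPF Objectives}
Equity can also be expressed in the OPF cost. Let $W(p)=\sum_nU_n(p_n)$, where each $U_n$ is continuously differentiable and strongly concave on $[0,a_n]$, with
\[
U_n(0)=0,\qquad 1\le U_n'\le\Theta,\qquad \Theta>1 .
\]
Put $K_\Theta=1+\frac14\ln\Theta$, and convert voltage into a price by
\[
\lambda(s)=\begin{cases}K_\Theta s^+,& s\le1/K_\Theta,\\ e^{4(K_\Theta s-1)},& s\ge1/K_\Theta.\end{cases}
\]
Each DER responds to its own price:
\begin{equation}\label{eq:price}
p_n=\arg\max_{0\le\xi\le a_n}\ U_n(\xi)-\lambda(u_n)\,\xi .
\end{equation}
This rule is non-increasing and Lipschitz in $u_n$, so Proposition~\ref{prop:stab} applies with a suitable $\Lambda$. The next result is proved in Appendix~\ref{app:opf}.

\begin{theorem}\longthmtitle{Exact OPF approximation factor}\label{thm:opf}
If $\ell\ge0$, then on every network, and for any congestion, the equilibrium of \eqref{eq:price} is safe and satisfies
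\[
\max_{p'\in\mathcal F}W(p')\le K_\Theta\,W(p).
\]
For each $K'<K_\Theta$ there are a line feeder, utilities as above, and finitely many scenarios in which no safe monotone local rule achieves the factor $K'$.
\end{theorem}

As $\Theta\to1$ the factor tends to one, in agreement with \cite{nahata}. The loss due to locality arises entirely from valuing exports unequally.

\subsubsection*{Loads and AC Power Flow}
Suppose the benchmark may use the headroom created by loads, and $R\ell\le\beta\ones$. Every safe $p'$ then has $p'/(1+\beta)\in\mathcal F$, so the guarantees above hold with their factors multiplied by $1+\beta$. We do not claim that this extra factor is sharp. In particular, for $\Lambda\ge1$, $\ell\ge0$, and the targets \eqref{eq:target},
\[
\kappa^\star\ge\frac1{(1+\beta)(1+\ln\Gamma)} .
\]

\begin{proposition}\longthmtitle{AC equilibria}\label{prop:ac}
Let all lines have $X/R=\alpha$ and no shunts. Consider any solution of the AC power flow equations at which the exports obey the stated rule. Suppose the net injections satisfy $P_n+\alpha Q_n\le p_n$ at every bus above nominal voltage. Then the guarantees of Theorems~\ref{thm:area}(i), \ref{thm:lorenz}, and~\ref{thm:opf} hold at that solution, with the same $R$ and $\mathcal F$.
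\end{proposition}
\begin{proof}
For the voltage phasors $V_n$,
\[
P_n+\alpha Q_n=\sum_{l\sim n}\frac{\Re[V_n\overline{(V_n-V_l)}]}{r_{ln}}\ge|V_n|(Lu)_n .
\]
Thus $(Lu)_n\le p_n$ wherever $u_n>0$. With Lemma~\ref{lem:basic}(iii), this gives $Lu^+\le p$. The rules are constant for $u_n\le0$, so they hold with $u^+$ in place of $u$. The proofs of the three guarantees use nothing else about the grid.
\end{proof}

The hypothesis permits Volt/Var curves that absorb reactive power above nominal voltage. Existence and stability of AC equilibria are not asserted.

\section{Case Study}

The following examples are solved in closed form, with $\ell=0$.

\subsubsection*{Training on Two DERs}
Let $x_1=1$, $x_2=2$, and $\rho=0$. Take the scenarios $a^1=(1,0)$ and $a^2=(1,1)$, whose targets are $1$ and $1/3$. The pass first gives DER~1 the ramp $[\kappa-\Lambda(s-\kappa)^+]^+$. In the second scenario it finds
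\[
p_1=\kappa\frac{3+2\Lambda}{3+3\Lambda},\qquad p_2=\frac\kappa3,\qquad u_2=\kappa\frac{5+4\Lambda}{3+3\Lambda}.
\]
Hence $\kappa^\star=(3+3\Lambda)/(5+4\Lambda)$. This equals $2/3$ at $\Lambda=1$ and tends to $3/4$ as $\Lambda\to\infty$. The network-independent guarantee is $1/(1+\ln3)\approx0.48$.

\subsubsection*{Linear Volt/Watt Curves}
The baseline in \cite{source} falls linearly from full output at $1.03$ p.u.\ to zero at $\bar v=1.05$ p.u. It corresponds in Theorem~\ref{thm:area}(i) to
\[
f(h)=\min\{1,e^{-(h-0.6)/0.4}\}.
\]
By \eqref{eq:climb} below, the last DER of a suitable line feeder receives arbitrarily close to this share. At $h=\Gamma=3$ the share is $0.25\%$. The curve $g^\circ$ guarantees $15.9\%$, and a central operator grants $33.3\%$. In exchange, $g^\circ$ exports only $48\%$ when the feeder is uncongested.

\subsubsection*{Uniform Feeders}
The logarithmic loss does not require extreme parameters. Let $N=4^k$ and $x_j=j$. In scenario $j$, let DERs $1,\dots,j$ each have unit availability, so that $h=j(j+1)/2$. Suppose a monotone local rule delivers $\min\{1,1/h\}/K'$. For $j=4i$,
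\[
u_j^j-u_i^j\ge\frac{(j-i)(j-i+1)}{K'j(j+1)}\ge\frac9{16K'} .
\]
Moreover, $u_i^j\ge u_i^i$ by Lemma~\ref{lem:basic}(i), and $u_1^1\ge1/K'$. Safety in scenario $N$ forces $K'\ge1+\frac9{16}\log_4N$.

\section{Conclusions}

In the linearized model, max-min training of monotone Lipschitz curtailment rules can be solved globally, in one pass per bisection step when the targets are equal across DERs. With nonnegative equivalent loads, an area condition describes the shares that can be guaranteed on all networks, and the worst-case losses relative to $\mathcal F$ have exact logarithmic values.

Three problems remain open. We did not optimize Volt/Var feedback, for which the comparison argument is unavailable when $X/R$ varies. The least controller maximizes the worst relative share, and we did not maximize average export among the controllers that do so. Finally, for DER-specific floors, our iteration bound is exponential in the loop gain $\Lambda\Gamma$.

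\appendices

\section{Proof of Theorem~\ref{thm:least}}\label{app:least}

\emph{(i)} Raising $y$ raises $g^y$, so $T$ preserves order by \eqref{eq:order}. For $\delta>0$ we have $g_n^{y+\delta\ones}(s,z)=g_n^y(s-\delta,z)$.

Fix a scenario, omit its index and the local data, and let $u$ be the equilibrium of $g^y$. Put $w=\ones-e^{-\Lambda Ra}$, so that $0\le w\le(1-e^{-\Lambda\Gamma})\ones$. The function $1-e^{-\Lambda s}$ is concave, so Lemma~\ref{lem:basic}(ii) gives $Lw\ge\Lambda a(\ones-w)$. Using this and then \eqref{eq:adm},
\begin{align*}
L(u+\delta w)&\ge a\big[g^y(u)+\Lambda\delta(\ones-w)\big]-\ell\\
&\ge a\,g^y\big(u-\delta(\ones-w)\big)-\ell\\
&=a\,g^{y+\delta\ones}(u+\delta w)-\ell .
\end{align*}
By Lemma~\ref{lem:basic}(i), the equilibrium of $g^{y+\delta\ones}$ is at most $u+\delta w$. Taking $\delta=\|y'-y\|_\infty$, we obtain
\[
T(y')\le T(y+\delta\ones)\le T(y)+(1-e^{-\Lambda\Gamma})\delta\ones .
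\]
Exchanging $y$ and $y'$ proves the contraction. At the fixed point, $u_n^m(g^\star)=y_n^{\star m}$, and the $m$-th ramp equals $\sigma_n^m$ at $(y_n^{\star m},z_n^m)$. So the floors are met.

\emph{(ii)} Let $g$ be admissible and meet the floors, and put $y_n^m=u_n^m(g)$. By \eqref{eq:adm} and $g\ge0$, each $g_n$ dominates its ramps in \eqref{eq:cones}. Thus $g^y\le g$, and \eqref{eq:order} gives $T(y)\le y$. The iterates $T^k(y)$ therefore decrease to $y^\star$, whence $g^\star\le g^y\le g$. The claim about safety follows from \eqref{eq:order}.

\emph{(iii)} Let $y$ be produced by the pass, so that the output is $g^y$. Let $\tilde g$ be the controller held just before step $m$, and let $a_n^m>0$. At the point $(y_n^m,z_n^m)$, the $m$-th ramp equals $\sigma^m$, and every later ramp is at most $\sigma^m$. Therefore
\[
g_n^y(y_n^m,z_n^m)=\max\{\tilde g_n(y_n^m,z_n^m),\sigma^m\}.
\]
So $y^m$, which is the equilibrium of $\max\{\tilde g,\sigma^m\}$, is also the equilibrium of $g^y$ in scenario $m$. Hence $T(y)=y$, and $y=y^\star$. \hfill$\square$

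\section{Proofs of Theorem~\ref{thm:area} and Corollary~\ref{cor:price}}\label{app:area}

In the proofs of all guarantees we use only that $p$ obeys the rule and that $Lu\le p$.

\emph{(i)} The function $F$ is concave, so Lemma~\ref{lem:basic}(ii) gives
\[
LF(Ra)\ge f(Ra)\,a=a\,g(F(Ra)).
\]
Since $Lu\le a\,g(u)$, Lemma~\ref{lem:basic}(i) yields $u\le F(Ra)\le\ones$. Then $p=a\,g(u)\ge a\,g(F(Ra))=f(Ra)\,a$.

\emph{A family of feeders.} Take a partition $0=h_0<\dots<h_J=\Gamma$ and a number $\delta\in(0,1)$. Build a line with $x_0=0$ and
\[
x_j=\delta^{-j},\qquad\bar a_j=(h_j-h_{j-1})/x_j,\qquad j=1,\dots,J .
\]
In scenario $j$, DERs $i\le j$ have availability $\bar a_i$, the others have none, and $\ell=0$. The local data of a DER are the same whenever it is available. Scenario $j$ has congestion $h_j$, and
\begin{equation}\label{eq:tail}
x_j\sum_{i>j}\bar a_i\le\delta\Gamma .
\end{equation}
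When $F(\Gamma)>1$, we fix the partition so that
\[
S:=\sum_j(h_j-h_{j-1})f(h_j)>1 .
\]

\emph{(ii)} Let $(u^j,p^j)$ be the equilibria of a monotone local rule, and put $\nu_j=u_j^j$ and $\nu_0=0$. Making another DER available raises its response and leaves the others unchanged. Hence $u^j\ge u^{j-1}$, by Lemma~\ref{lem:basic}(i). In scenario $j$, the line entering bus $j$ carries only $p_j^j$, so
\begin{equation}\label{eq:climb}
\nu_j=u_{j-1}^j+(x_j-x_{j-1})p_j^j\ge\nu_{j-1}+(1-\delta)x_jp_j^j .
\end{equation}
If $p_j^j\ge f(h_j)\bar a_j$ for all $j$, then $\nu_J\ge(1-\delta)S$. This exceeds $1$ for small $\delta$, contradicting safety.

For floors in expectation, give scenario $j$ a probability proportional to $\delta^j$. DER $j$ exports nothing in earlier scenarios and at most $\bar a_j$ in later ones. Its floor therefore forces
\[
p_j^j\ge\Big(f(h_j)-\frac\delta{1-\delta}\Big)\bar a_j .
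\]
Now \eqref{eq:climb} gives $\nu_J\ge(1-\delta)S-\delta\Gamma$, the same contradiction.

\emph{(iii)} Take $\delta\Gamma\le\eta$. In every scenario, let DER $j$ read $\sum_{i\le j}x_ip_i(k)$ at time $k$. By \eqref{eq:tail}, this is within $\eta$ of its voltage. By induction on $k$, DERs $1,\dots,j$ behave identically in scenarios $j$ and $J$. So in scenario $J$ the lower time average of $p_j$ is at least $f(h_j)\bar a_j$, for every $j$. The lower time average of $u_J=\sum_jx_jp_j$ is then at least $S>1$. \hfill$\square$

\emph{Proof of Corollary~\ref{cor:price}.} Let $K'=1+(\ln\Gamma)/B$. Broadcast the least $i\ge1$ with $h\le\Gamma^{i/B}$. On $[0,\Gamma^{i/B}]$, the function $\min\{\Gamma^{-(i-1)/B},1/s\}/K'$ has integral one, and at $s=h$ it equals $\min\{1,1/h\}/K'$. Theorem~\ref{thm:area}(i) applies. For $B=1$ its curve is \eqref{eq:exp}.

Conversely, suppose some $K'$ is achieved. Use the feeder above with $h_j=\Gamma^{(j-1)/(J-1)}$ for $j\ge1$, and group the scenarios by message. The first scenario $j$ of a group has $\nu_j=\sum_{i\le j}x_ip_i^j\ge1/K'$.

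Within a group the rules are fixed, and voltages are non-decreasing along the line. So \eqref{eq:climb} holds with $\nu_{j-1}$ replaced by the value of $\nu$ at the preceding member of the group. Each later member thus adds at least $(1-\delta)(1-\Gamma^{-1/(J-1)})/K'$. There are at least $J-B$ later members in total. Summing the safety constraints over the groups gives
\[
B(K'-1)\ge(1-\delta)(J-B)\big(1-\Gamma^{-1/(J-1)}\big).
\]
The right side tends to $\ln\Gamma$ as $\delta\to0$ and $J\to\infty$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lorenz}}\label{app:lorenz}

Fix $\tau\in(0,1]$ and $p'\in\mathcal F$. Let $b=\min\{Kp,\tau a\}$ and $b'=\min\{p',\tau a\}$. Define
\[
\Phi(s)=\int_0^s\min\Big\{1,\frac\tau{Kg^\circ(\xi)}\Big\}d\xi,\qquad\theta=\frac{1-\ln\tau}K .
\]
The function $\Phi$ is convex and increasing, $Kg^\circ(\theta)=\tau$, and direct integration gives $\Phi(\theta)=1/K$. By Lemma~\ref{lem:basic}(ii),
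\[
K\,L\Phi(u)\le K\Phi'(u)\,p=b,
\]
so $Rb\ge K\Phi(u)$. Also $Rb'\le\ones$.

Let $w=R(b-b')$. If $(Lw)_n<0$, then $Kp_n<\tau a_n$, so $u_n>\theta$ and $w_n\ge K\Phi(\theta)-1=0$. Lemma~\ref{lem:basic}(i) now gives $w\ge0$. Therefore
\[
\ones^\top(b-b')=\ones^\top Lw=\sum_{n\sim0}c_{0n}w_n\ge0,
\]
which is \eqref{eq:lorenz}.

For the converse, take scenario $J$ of Appendix~\ref{app:area}, and suppose that a safe $p$ satisfies \eqref{eq:lorenz} with $K'$. Let $\tau_j=\min\{1,1/h_j\}$. The dispatch with $p_i'=\tau_j\bar a_i$ for $i\le j$, and zero otherwise, lies in $\mathcal F$. Applying \eqref{eq:lorenz} to it with $\tau=\tau_j$ gives
\[
\tau_j\sum_{i\le j}\bar a_i\le K'p_j+\tau_j\sum_{i\ne j}\bar a_i .
\]
Multiply by $x_j$, use \eqref{eq:tail}, and sum over $j$:
\[
K'\ge K'\sum_jx_jp_j\ge\sum_j\tau_j(h_j-h_{j-1})-J\delta\Gamma .
\]
Let $\delta\to0$ and then refine the partition. The right side tends to $\int_0^\Gamma\min\{1,1/s\}\,ds=K$. \hfill$\square$

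\section{Proof of Theorem~\ref{thm:opf}}\label{app:opf}

Write $H=K_\Theta$.

\emph{Safety.} Since $\lambda(1)=\Theta$, we have $p_n=0$ wherever $u_n>1$. At such buses $(L(\ones-u))_n\ge0$, because $L\ones\ge0$. Lemma~\ref{lem:basic}(i) gives $u\le\ones$.

\emph{Guarantee.} The components obtained by deleting the substation decouple, so we may assume there is only one. Then all entries of $R$ are positive. Fix a nonzero $p'\in\mathcal F$ and put $u'=Rp'$, so that $0<u'\le\ones$. Define
\[
\mathcal S=\{n:Hu_n\ge u_n'\},\qquad y=\max\{u,u'/H\}.
\]
By Lemma~\ref{lem:basic}(iii), $(Ly)_n\le p_n$ on $\mathcal S$, and $(Ly)_n\le p_n'/H$ off $\mathcal S$.

Let $\phi=\min\{\lambda,\sqrt\lambda\}$. On $(0,\infty)$, except at $1/H$, we have $(\phi')^2=H\lambda'$. The Cauchy--Schwarz inequality therefore gives, for $s,s'\ge0$,
\begin{equation}\label{eq:cs}
(\phi(s)-\phi(s'))^2\le H(s-s')(\lambda(s)-\lambda(s')).
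\end{equation}
Put $\psi=\phi(y)$. On a line between buses $l,n\ne0$, the arithmetic--geometric mean inequality gives
\[
(u_n'-u_l')\Big(\frac{\psi_n^2}{u_n'}-\frac{\psi_l^2}{u_l'}\Big)\le(\psi_n-\psi_l)^2 .
\]
On a line to the substation, both sides are to be read as $\psi_n^2$. This is the Picone inequality that underlies Hardy-type bounds \cite{frank}. Summing over the lines with their weights, and then using \eqref{eq:cs},
\begin{align*}
\sum_n\frac{\psi_n^2}{u_n'}p_n'&\le\psi^\top L\psi\le H\lambda(y)^\top Ly\\
&\le H\sum_{n\in\mathcal S}\lambda(u_n)p_n+\sum_{n\notin\mathcal S}\lambda(y_n)p_n' .
\end{align*}
Off $\mathcal S$ we have $\psi_n=\lambda(y_n)=u_n'$, so those terms cancel. On $\mathcal S$ we have $u_n'\le\min\{1,Hu_n\}$, which implies $\psi_n^2/u_n'\ge\lambda(u_n)$ on both branches of $\lambda$. Hence
\begin{equation}\label{eq:key}
\sum_{n\in\mathcal S}\lambda(u_n)p_n'\le H\sum_{n\in\mathcal S}\lambda(u_n)p_n .
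\end{equation}

Off $\mathcal S$ the price is below one, so $p_n=a_n$ and $U_n(p_n')\le U_n(p_n)$. On $\mathcal S$, compare the maximizer in \eqref{eq:price} with $p_n'$ and with $0$:
\begin{align*}
U_n(p_n')&\le U_n(p_n)+\lambda(u_n)(p_n'-p_n),\\
\lambda(u_n)p_n&\le U_n(p_n).
\end{align*}
Together with \eqref{eq:key}, these give
\[
W(p')\le W(p)+(H-1)\sum_{n\in\mathcal S}\lambda(u_n)p_n\le H\,W(p).
\]

\emph{Sharpness.} Fix $0<\delta<\Theta-1$. Take a line with $x_0=0$ and $x_j=\omega^{j-1}$ for $j=1,\dots,J$, where $(1+\delta)x_J^2=\Theta$. On $[0,1]$ let
\[
U_j(\xi)=x_j^2\big(\xi+\delta\xi(1-\xi/2)\big).
\]
These utilities satisfy the hypotheses. In scenario $j$, DERs $1,\dots,j$ have unit availability and $\ell=0$. Exporting $1/x_j$ at bus $j$ alone is safe and has value at least $x_j$. A rule with factor $K'$ must therefore satisfy $\sum_ix_i^2p_i^j\ge x_j/K''$, where $K''=(1+\delta)K'$.

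Let $\nu_j=u_j^j$, $\nu_0=0$, and $b_i=x_i+x_{i-1}$. The sequence $b_i$ increases, and $u_i^j\ge\nu_i$ for $i\le j$ by Lemma~\ref{lem:basic}(i). Using $p^j=Lu^j$ and summing by parts,
\begin{align*}
\sum_ix_i^2p_i^j&=\sum_{i\le j}b_i(u_i^j-u_{i-1}^j)\\
&=b_j\nu_j-\sum_{i<j}(b_{i+1}-b_i)u_i^j\\
&\le\sum_{i\le j}b_i(\nu_i-\nu_{i-1})=:A_j .
\end{align*}
Thus $A_j\ge x_j/K''$ for every $j$. Set $A_0=0$. Because $1/b_i$ decreases, a second summation by parts gives
\begin{align*}
1\ge\nu_J=\sum_i\frac{A_i-A_{i-1}}{b_i}&\ge\frac1{K''}\sum_i\frac{x_i-x_{i-1}}{b_i}\\
&=\frac1{K''}\Big(1+(J-1)\frac{\omega-1}{\omega+1}\Big).
\end{align*}
As $J\to\infty$, the last bracket tends to $1+\frac14\ln\frac\Theta{1+\delta}$. For any $K'<K_\Theta$, a small $\delta$ and a large $J$ give a contradiction. \hfill$\square$

\end{document}
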